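\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\KN}{{\bf K}_N}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PYP}{\mathtt{PYP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Exact Berry-Esseen rates in hierarchical Pitman-Yor models]{Exact Berry-Esseen rates for the number of clusters in hierarchical Pitman-Yor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\KN$ be the number of clusters among $N$ observations from a hierarchical Pitman-Yor process. Favaro, Feng and Paguyo proved that $\KN$ has Gaussian fluctuations in the two-level model and asked for a quantitative version of their theorem. We determine the exact order of the Kolmogorov distance in all four cases of that theorem and for all parameter values. For positive discounts $\alpha,\beta$ and nonnegative concentration parameters, the order is $N^{-\min\{\alpha\beta/2,\,1-\alpha\beta\}}$. For positive discounts we also treat hierarchies of any depth, and we prove a non-asymptotic conditional Edgeworth expansion that holds for arbitrary group sizes. The proofs rest on the conditional law of the diversities given the table counts, and on a cancellation of variances between consecutive levels.
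\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Ewens-Pitman Sampling Model}

For $\alpha\in[0,1)$ and $\theta>-\alpha$, let $\PYP(\alpha,\theta,\nu)$ be the law of the Pitman-Yor process with discount $\alpha$, concentration $\theta$ and base distribution $\nu$. If $\nu$ is diffuse, the number $K_n=K_n(\alpha,\theta)$ of distinct values among $n$ observations is a Markov chain with $K_1=1$, increments in $\{0,1\}$, and
\begin{equation}\label{chain}
P(K_{n+1}=k+1\mid K_n=k)=\frac{\theta+\alpha k}{n+\theta};
\end{equation}
see \cite[Chapter 3]{Pit06}. For $\alpha>0$, the ratio $K_n/n^\alpha$ converges almost surely to the {\em $\alpha$-diversity} $S_{\alpha,\theta}$. When $\theta>0$, Dolera and Favaro \cite{DF20} bounded the Kolmogorov distance between the laws of $K_n/n^\alpha$ and $S_{\alpha,\theta}$ by $Cn^{-\alpha}$. The difference of these two variables was studied by Bercu and Favaro \cite{BF24}, who showed that
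\[
n^{\alpha/2}\left(\frac{K_n}{n^\alpha}-S_{\alpha,\theta}\right)\xrightarrow{D}\sqrt{S_{\alpha,\theta}}\,Z.
\]
Here and below, $Z$ is a standard normal variable independent of everything else. Y. Wang \cite{Wan26} strengthened this to a quenched functional limit theorem.

\subsection{Hierarchical Ewens-Pitman Sampling Model}

The two-level {\em hierarchical Pitman-Yor process} \cite{TJ10} with $d$ groups is given by
\begin{equation}\label{model}
\Xi_0\sim\PYP(\alpha,\theta_0,\nu),\qquad \Xi_1,\ldots,\Xi_d\mid\Xi_0\stackrel{iid}{\sim}\PYP(\beta,\theta,\Xi_0).
\end{equation}
One draws $N_i$ observations from $\Xi_i$, and $\KN$ counts the distinct values among all $N=\sum_iN_i$ of them. Its distribution and its first order growth were obtained in \cite{CLOP19,BCR20}.

Suppose that $N_i/N\to w_i>0$, and put $e_N=\max_i|N_i/N-w_i|$. Let $S_0$ and $S_1,\ldots,S_d$ be the diversities of the upper level and of the groups, and let $\eta=\sum_iw_i^\beta S_i$. Define $M=M_N$ and $D$ as follows:
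\begin{equation}\label{cases}
\begin{array}{llll}
\text{Case (1):}&\alpha=0,\ \beta=0,& M=\log\log N,& D=\theta_0;\\
\text{Case (2):}&\alpha=0,\ \beta>0,& M=\beta\log N,& D=\theta_0;\\
\text{Case (3):}&\alpha>0,\ \beta=0,& M=(\log N)^\alpha,& D=S_0(\theta d)^\alpha;\\
\text{Case (4):}&\alpha>0,\ \beta>0,& M=N^{\alpha\beta},& D=S_0\eta^\alpha.
\end{array}
\end{equation}
The Gaussian fluctuation theorem of Favaro, Feng and Paguyo \cite[Theorem 4.2]{FFP} says that
\begin{equation}\label{EN}
\Ec_N:=\sup_{x\in\R}\left|P\left(\sqrt M\Big(\frac{\KN}{M}-D\Big)\le x\right)-P\big(\sqrt D\,Z\le x\big)\right|\longrightarrow0,
\end{equation}
under the additional hypothesis $N^{\beta/2}e_N\to0$ when $\beta>0$. That paper also studies large deviations and the law of the iterated logarithm. Yao \cite{Yao26} later obtained moderate deviation principles on scales between $N^{\alpha\beta}$ and $N$. A quantitative form of \eqref{EN} is posed as a problem in \cite[Section 7.1]{FFP}, and we know of no earlier bound on $\Ec_N$.

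\subsection{Main Results}

We prove upper and lower bounds of the same order for $\Ec_N$. In Case (4), with $N_i=w_iN+O(1)$, the order is $N^{-\gamma}$, where
\begin{equation}\label{gamma}
\gamma=\min\left\{\frac{\alpha\beta}{2},\ 1-\alpha\beta,\ \beta(\alpha+\theta_0),\ d(\beta+\theta)\right\},
\end{equation}
with an explicit logarithmic factor at certain ties. The first exponent comes from bias and skewness. The second comes from a deficit of variance caused by fixing the sample sizes. The last two come from rare samples with very few clusters, and they matter only for negative concentration parameters. The paper contains:
\begin{itemize}
\item a conditional Edgeworth expansion for $\KN$, valid on every finite tree of Pitman-Yor processes with positive discounts and for all sample sizes (Theorem \ref{Edgeworth});
\item a general criterion that turns such an expansion into an exact Berry-Esseen rate (Theorem \ref{General});
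\item the exact rate at any depth, when the product of the discounts is the same along all branches (Theorem \ref{TreeBE});
\item the exact order of $\Ec_N$ in Cases (1)--(4), for all parameter values (Theorem \ref{TwoLevelBE});
\item the sharp condition on the group sizes: in Case (4), \eqref{EN} holds if and only if $N^{\alpha\beta/2}e_N\to0$ (Proposition \ref{Sharp}), while in Case (2) no rate for $e_N$ is needed.
\end{itemize}

The exponent $1-\alpha\beta$ is not visible when the levels are treated separately. Given the number of first-level clusters, the upper level has a relative variance deficit of order $N^{-\beta(1-\alpha)}$, which is larger than $N^{\alpha\beta-1}$. We show that the fluctuations of the lower level cancel this deficit to leading order. The same happens at every level of a deeper hierarchy.

We condition on the table counts and regard the diversities as the random objects. For one level, this idea appears in \cite[Section 4]{FFP}, where the conditional law found in \cite{FLMP09} is used to reprove the theorem of \cite{BF24} by moments. We work with the characteristic function of the logarithm of the diversity, whose conditional law is infinitely divisible.

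\subsection{Outline}

Section \ref{Sec:Prelims} describes the model on a tree and lists the results that we quote. The Edgeworth expansion is proved in Section \ref{Sec:Edgeworth}. Section \ref{Sec:BE} gives the general criterion and applies it to trees. Section \ref{Sec:TwoLevel} treats the four cases of the two-level model, and Section \ref{Sec:Final} collects some remarks.

\section{Preliminaries}\label{Sec:Prelims}

\subsection{Notation and Definitions}

The letters $c,C$ denote positive deterministic constants that may change from line to line. Unless stated otherwise, they may depend on the tree and its parameters. In Section \ref{Sec:Edgeworth} they do not depend on the sample sizes. In Sections \ref{Sec:BE} and \ref{Sec:TwoLevel} they may depend on the weights $w_i$, and all estimates are for large $N$. We write $A\asymp B$ if $cB\le A\le CB$, and $x_-=\max\{-x,0\}$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Nc(\mu,\tau^2)$ be the normal law. For $a\in\R$, set
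\[
q_a(s)=\Big(a-\frac12\Big)\ii s-\frac{(\ii s)^3}{6},\qquad h_a(x)=\Big(a+\frac{x^2-1}{3}\Big)\phi(x).
\]
We use the Wasserstein distance $W_1$ and the Fourier distance
\[
\chi(X,Y)=\sup_{s\ne0}\frac{|\E e^{\ii sX}-\E e^{\ii sY}|}{|s|}.
\]
The latter is subadditive over independent summands and satisfies $\chi(tX,tY)=|t|\chi(X,Y)$. Also $|\E X-\E Y|\le\chi(X,Y)\le W_1(X,Y)\le\E|X-Y|$. To pass between linear and logarithmic scales we use
\begin{equation}\label{loglin}
0\le y-1-\log y\le\tfrac12\big[(y-1)^2+(\log y)_-^2\big],\qquad y>0.
\end{equation}

\subsection{Random Index Representation}

Fix a finite tree with root $o$, and write $u\prec v$ if $u$ is a child of $v$. Each vertex $v$ has parameters $\alpha_v\in[0,1)$ and $\theta_v>-\alpha_v$. Let $\Xi_o\sim\PYP(\alpha_o,\theta_o,\nu)$ with $\nu$ diffuse. Given $\Xi_v$, the measures $\Xi_u\sim\PYP(\alpha_u,\theta_u,\Xi_v)$, $u\prec v$, are drawn independently. At each leaf $i$ we take $N_i\ge1$ observations from $\Xi_i$. The model \eqref{model} is a root with $d$ leaves.

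Let $(K^v_n)_{n\ge1}$ be independent chains \eqref{chain} with parameters $(\alpha_v,\theta_v)$. Starting from the leaves, define the numbers of customers and tables at $v$ by
\[
n_v=\begin{cases}N_v&\text{if $v$ is a leaf},\\ \sum_{u\prec v}k_u&\text{otherwise},\end{cases}\qquad\qquad k_v=K^v_{n_v}.
\]
In the Chinese restaurant franchise \cite{TJ10}, the tables at a vertex are the customers of its parent, so $\KN=k_o$. For two levels this is the random index representation of \cite{CLOP19} and \cite[Proposition 2.1]{FFP}, and we then write $\xi=n_o$. We always use this coupling.

Suppose now that all discounts are positive. Let $S_v=\lim_nK_n^v/n^{\alpha_v}$ and $a_v=\theta_v/\alpha_v$, and for $u\prec v$ let $\pi_u=k_u/n_v$. Define recursively
\begin{equation}\label{recursion}
\Lambda_v=S_v\lambda_v^{\alpha_v},\qquad \Delta_v=\alpha_v^2\frac{k_v}{n_v}\delta_v,\qquad
(\lambda_v,\delta_v)=\begin{cases}(N_v,\,1)&\text{if $v$ is a leaf},\\ \big(\sum_{u\prec v}\Lambda_u,\ \sum_{u\prec v}\pi_u\Delta_u\big)&\text{otherwise}.\end{cases}
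\end{equation}
Then $0\le\Delta_v\le\alpha_v^2k_v/n_v\le\alpha_v^2<1$. For two levels,
\[
\Lambda_o=S_0\Big(\sum_{i=1}^dS_iN_i^\beta\Big)^\alpha,\qquad \Delta_o=\alpha^2\beta^2\,\frac{\KN}{\xi^2}\sum_{i=1}^d\frac{k_i^2}{N_i}.
\]

Let $\Fc$ be the $\sigma$-field generated by all the $k_v$. The values of the $k_v$ determine the $n_v$, so an atom of $\Fc$ is an intersection of events, one for each chain. Hence, {\em given $\Fc$, the $S_v$ are independent, and $S_v$ has its conditional law given $K^v_n=k$, evaluated at $(n,k)=(n_v,k_v)$}.

\subsection{Auxiliary Results}

In the first two results, $\alpha\in(0,1)$, $\theta>-\alpha$ and $a=\theta/\alpha$.

\begin{proposition}[{\cite[Theorem 3.8]{Pit06}}]\label{Diversity}
The convergence $K_n/n^\alpha\to S_{\alpha,\theta}$ holds almost surely and in every $L^p$, $p<\infty$. The limit has a density proportional to $s^ag_\alpha(s)$, where the Mittag-Leffler density $g_\alpha$ is continuous and positive on $[0,\infty)$. For $\Re z>-1-a$,
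\[
\E S_{\alpha,\theta}^z=\frac{\Gamma(\theta+1)\Gamma(a+1+z)}{\Gamma(a+1)\Gamma(\theta+1+\alpha z)}.
\]
\end{proposition}

\begin{proposition}[{\cite[Proposition 2]{FLMP09}}]
Given $K_n=k$, the variable $S_{\alpha,\theta}$ is distributed as the product of $S_{\alpha,\theta+n}$ and an independent beta variable with parameters $(k+a,\,n/\alpha-k)$. Consequently,
\begin{equation}\label{Mellin}
\E[S_{\alpha,\theta}^z\mid K_n=k]=\frac{\Gamma(k+a+z)}{\Gamma(k+a)}\,\frac{\Gamma(n+\theta)}{\Gamma(n+\theta+\alpha z)},\qquad \Re z>-(k+a).
\end{equation}
\end{proposition}

We combine \eqref{Mellin} with Malmst\'en's formula. With $\psi=\Gamma'/\Gamma$, $b>0$ and $\Re z>-b$, it reads
\begin{equation}\label{Malmsten}
\log\frac{\Gamma(b+z)}{\Gamma(b)}=z\psi(b)+\int_0^\infty(e^{-zx}-1+zx)\,\ell_b(x)\,dx,\qquad \ell_b(x)=\frac{e^{-bx}}{x(1-e^{-x})}.
\end{equation}
Applying it to ratios of gamma functions is a standard way to prove infinite divisibility; see \cite{Wan24} and the references there.

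By \eqref{chain}, $K_n(0,\theta)$ is a sum of independent Bernoulli variables, and its mean and variance are both $\theta\log n+O(1)$. For such sums we use the classical Berry-Esseen theorem and its $L^1$ version \cite{Gol10}.

\begin{proposition}\label{Bernoulli}
Let $B$ be a finite sum of independent Bernoulli variables, with variance $\tau^2>0$. The Kolmogorov distance between $B$ and $\Nc(\E B,\tau^2)$ is at most $1/\tau$, and the $W_1$ distance is at most $1$.
\end{proposition}

\section{Conditional Edgeworth Expansion}\label{Sec:Edgeworth}

All discounts in this section are positive. We begin with a single restaurant. The estimates must cover every pair $k\le n$, because samples with few tables may determine the rate.

\begin{lemma}\label{OneLevel}
Let $a=\theta/\alpha$ and $0<s_0\le\frac12\min\{1,1+a\}$. For $1\le k\le n$, put
\[
R=\frac{n^\alpha S_{\alpha,\theta}}{k},\qquad X=\sqrt k\log R,\qquad \eps=\frac1k+\frac{\sqrt k}{n}.
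\]
Under $P(\,\cdot\mid K_n=k)$, uniformly in $n$, $k$ and $s\in\R$,
\begin{gather}
\E(R-1)^2\le \frac Ck,\qquad \E e^{-s_0X}\le C,\qquad |\E e^{\ii sX}|\le \frac{C}{(1+|s|)^{10}},\label{one-a}\\
\left|\E e^{\ii sX}-e^{-(1-\alpha^2k/n)s^2/2}\Big(1+\frac{q_a(s)}{\sqrt k}\Big)\right|\le \frac{C\eps|s|}{(1+|s|)^3}.\label{one-b}
\end{gather}
\end{lemma}

\begin{proof}
Let $b=k+a$, so that $b\ge2s_0k$. Formula \eqref{Mellin} gives $\E R^j=1+O(1/k)$ for $j=1,2$, which proves the first bound. By \eqref{Mellin} and \eqref{Malmsten}, for $\Re z>-b/\sqrt k$,
\begin{equation}\label{LK}
\log\E e^{zX}=\kappa_1z+\int_0^\infty\big(e^{-z\sqrt kx}-1+z\sqrt kx\big)\ell(x)\,dx,\qquad
\ell(x)=\ell_b(x)-\frac{e^{-(n+\theta)x/\alpha}}{x(1-e^{-x/\alpha})},
\end{equation}
where $\kappa_1=\E X$. Since $n/\alpha-k\ge1/\alpha-1$, the ratio of the subtracted term to $\ell_b(x)$ is
\[
e^{-(n/\alpha-k)x}\frac{1-e^{-x}}{1-e^{-x/\alpha}}\le\frac{e^x-1}{e^{x/\alpha}-1}\le\alpha,
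\]
the last step by convexity. Thus $(1-\alpha)\ell_b\le\ell\le\ell_b$. The expansions of the polygamma functions give the cumulants of $X$:
\begin{align*}
\kappa_1&=\sqrt k\,[\psi(b)-\log k]-\alpha\sqrt k\,[\psi(n+\theta)-\log n]=(a-\tfrac12)k^{-1/2}+O(\eps),\\
\kappa_2&=k\,[\psi'(b)-\alpha^2\psi'(n+\theta)]=1-\alpha^2k/n+O(\eps),\\
\kappa_3&=k^{3/2}[\psi''(b)-\alpha^3\psi''(n+\theta)]=-k^{-1/2}+O(\eps),
\end{align*}
and $0\le\kappa_4\le k^2\psi'''(b)\le C/k$.

We have $s_0\sqrt k\le b/2$, and $e^y-1-y\le y^2e^y/2$ for $y\ge0$. So \eqref{LK} yields
\[
\log\E e^{-s_0X}\le s_0|\kappa_1|+\tfrac12s_0^2k\,\psi'(b/2)\le C.
\]
From $\ell\ge(1-\alpha)\ell_b$ and the product formula for $\Gamma$,
\[
|\E e^{\ii sX}|\le\left|\frac{\Gamma(b+\ii s\sqrt k)}{\Gamma(b)}\right|^{1-\alpha}=\prod_{j\ge0}\Big(1+\frac{s^2k}{(b+j)^2}\Big)^{-(1-\alpha)/2}.
\]
Fix an integer $J\ge10/(1-\alpha)$ and keep the factors with $j<Jk$, for which $b+j\le Ck$. Since $(1+y/k)^k\ge1+y$ for $y\ge0$, the product is at most $(1+cs^2)^{-5}$. This proves \eqref{one-a}.

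Let $z_1$ be the exponent \eqref{LK} at $z=\ii s$, and let $z_0=-(1-\alpha^2k/n)s^2/2$. Expanding the integrand to third order leaves an error of at most $\kappa_4s^4/24$. Hence
\[
z_1-z_0=k^{-1/2}q_a(s)+O\big(\eps|s|(1+|s|)^3\big).
\]
As $\eps\le2k^{-1/2}$, we also have $|z_1-z_0|^2\le Ck^{-1}|s|(1+|s|)^7$. Now \eqref{one-b} follows from \eqref{one-a} and
\[
|e^{z_1}-e^{z_0}(1+z_1-z_0)|\le\tfrac12|z_1-z_0|^2\max\{|e^{z_1}|,e^{z_0}\}.\qedhere
\]
\end{proof}

The next lemma carries these estimates up the tree. Put
\[
U_v=\frac{\Lambda_v-k_v}{\sqrt{k_v}},\qquad V_v=\sqrt{k_v}\log\frac{\Lambda_v}{k_v},\qquad \eps_v=\frac1{k_v}+\frac{\sqrt{k_v}}{n_v},\qquad s_0=\frac12\min_v\min\{1,1+a_v\}.
\]

\begin{lemma}\label{Propagation}
Conditionally on $\Fc$, for every vertex $v$ and every $s\in\R$,
\begin{gather}
\E U_v^2+\E V_v^2+\E e^{-s_0V_v}\le C,\label{prop-a}\\
\left|\E e^{\ii sV_v}-e^{-(1-\Delta_v)s^2/2}\Big(1+\frac{q_{a_v}(s)}{\sqrt{k_v}}\Big)\right|\le\frac{C\eps_v|s|}{(1+|s|)^3},\label{prop-b}\\
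\chi\big(V_v,\Nc(0,1-\Delta_v)\big)+\chi\big(U_v,\Nc(0,1-\Delta_v)\big)\le Ck_v^{-1/2}.\label{prop-c}
\end{gather}
\end{lemma}

\begin{proof}
We use induction from the leaves. Drop the index $v$ from $n,k,\alpha,\lambda,\delta$, and set
\[
\bar U=\frac{\lambda-n}{\sqrt n},\qquad \bar V=\sqrt n\log\frac\lambda n.
\]
We first show that
\begin{equation}\label{input}
\E\bar U^2+\E e^{-s_0\bar V}\le C,\qquad \chi\big(\bar V,\Nc(0,1-\delta)\big)\le Cn^{-1/2}.
\end{equation}
At a leaf this is trivial, since $\bar U=\bar V=0$ and $\delta=1$. Otherwise $\sum_{u\prec v}\pi_u=1$, and
\begin{equation}\label{sums}
\bar U=\sum_{u\prec v}\sqrt{\pi_u}\,U_u,\qquad \bar V\ge\sum_{u\prec v}\sqrt{\pi_u}\,V_u,
\end{equation}
the inequality by concavity of the logarithm. The summands are independent. So the first bound in \eqref{input} follows from \eqref{prop-a} for the children and Jensen's inequality. By \eqref{prop-c} for the children,
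\begin{equation}\label{chisum}
\chi\big(\bar U,\Nc(0,1-\delta)\big)\le C\sum_{u\prec v}\sqrt{\pi_u}\,k_u^{-1/2}=C\sum_{u\prec v}n^{-1/2}.
\end{equation}
By \eqref{loglin}, $\E|\bar U-\bar V|\le\frac12n^{-1/2}\E(\bar U^2+\bar V_-^2)\le Cn^{-1/2}$. This proves \eqref{input}.

Let $R$ and $X$ be the variables of Lemma \ref{OneLevel} at the vertex $v$. They are independent of $\lambda$, and
\[
\frac{\Lambda_v}{k}=R\Big(\frac\lambda n\Big)^\alpha,\qquad V_v=X+t\bar V,\qquad t=\alpha\sqrt{k/n}<1.
\]
Since $|y^\alpha-1|\le|y-1|$ for $y>0$,
\[
\|\Lambda_v/k-1\|_2\le\|R-1\|_2+\|R\|_2\,\|\bar U\|_2\,n^{-1/2}\le Ck^{-1/2}.
\]
Also $\E e^{-s_0V_v}\le\E e^{-s_0X}(\E e^{-s_0\bar V})^t\le C$. Together with $V_v\le U_v$, these bounds give \eqref{prop-a}.

By \eqref{input}, $\E e^{\ii st\bar V}=e^{-t^2(1-\delta)s^2/2}+O(|s|\sqrt k/n)$. Multiply this by $\E e^{\ii sX}$, using \eqref{one-a} for the error term and \eqref{one-b} for the main term. The variances in the two Gaussian factors add up to
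\begin{equation}\label{cancel}
(1-t^2)+t^2(1-\delta)=1-t^2\delta=1-\Delta_v,
\end{equation}
which proves \eqref{prop-b}. The bound for $V_v$ in \eqref{prop-c} follows because $\eps_v\le2k^{-1/2}$. The bound for $U_v$ then follows from $\E|U_v-V_v|\le Ck^{-1/2}$, a consequence of \eqref{loglin} and \eqref{prop-a}.
\end{proof}

Identity \eqref{cancel} is the cancellation described in the introduction. We now invert the Fourier transform.

\begin{lemma}\label{Inversion}
Let $k\ge1$, $0\le\Delta\le\Delta_*<1$ and $\eps\ge1/k+\Delta/\sqrt k$. Let $\Lambda>0$ be a random variable such that $V=\sqrt k\log(\Lambda/k)$ satisfies
\begin{equation}\label{E}
\left|\E e^{\ii sV}-e^{-(1-\Delta)s^2/2}\Big(1+\frac{q_a(s)}{\sqrt k}\Big)\right|\le\frac{C_*\eps|s|}{(1+|s|)^3},\qquad s\in\R.
\end{equation}
Then, uniformly in $x\in\R$,
\begin{equation}\label{cdf}
P\Big(\frac{k-\Lambda}{\sqrt k}\le x\Big)=\Phi\Big(\frac{x}{\sqrt{1-\Delta}}\Big)+\frac{h_a(x)}{\sqrt k}+O(\eps).
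\end{equation}
Moreover, if $L>0$ and $k\ge2L$, the density of $k-\Lambda$ equals $\phi(0)/\sqrt k+O(\eps)$ on $[0,L]$. The implied constants depend only on $a$, $\Delta_*$, $C_*$ and $L$.
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{1-\Delta}$ and $Q(y)=-\phi(y)[a-\frac12-\frac16(y^2-1)]$. The Fourier transform of $Q'$ is $e^{-s^2/2}q_a(s)$. Since $\Delta/\sqrt k\le\eps$, the term subtracted in \eqref{E} may be replaced by $e^{-\tau^2s^2/2}+e^{-s^2/2}q_a(s)/\sqrt k$. The right side of \eqref{E} is integrable, also after division by $|s|$. So $V$ has a density $f$, and uniformly in $y$,
\[
P(V\le y)=\Phi\Big(\frac y\tau\Big)+\frac{Q(y)}{\sqrt k}+O(\eps),\qquad f(y)=\frac1\tau\phi\Big(\frac y\tau\Big)+\frac{Q'(y)}{\sqrt k}+O(\eps).
\]
For $|x|\le\sqrt k/2$, the event $\{\Lambda\le k+x\sqrt k\}$ equals $\{V\le y\}$ with
\[
y=\sqrt k\log\Big(1+\frac x{\sqrt k}\Big)=x-\frac{x^2}{2\sqrt k}+O\Big(\frac{|x|^3}{k}\Big).
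\]
All points between $x$ and $y$ have modulus at least $|x|/2$. In Taylor's formula the Gaussian factors therefore absorb the powers of $x$. Using $\Delta/\sqrt k\le\eps$ again, we get
\[
P(\Lambda\le k+x\sqrt k)=\Phi\Big(\frac x\tau\Big)+\frac{Q(x)-x^2\phi(x)/2}{\sqrt k}+O(\eps)=\Phi\Big(\frac x\tau\Big)-\frac{h_a(x)}{\sqrt k}+O(\eps).
\]
For $|x|\ge\sqrt k/2$, the main term is within $C/k$ of $0$ or $1$, according to the sign of $x$. By monotonicity of the left side, the estimate extends to all $x$. Replacing $x$ by $-x$ gives \eqref{cdf}, since $h_a$ is even.

Finally, the density of $k-\Lambda$ at $y\in[0,L]$ is
\[
\frac{\sqrt k}{k-y}\,f\Big(\sqrt k\log\big(1-\tfrac yk\big)\Big)=\frac{1+O(1/k)}{\sqrt k}\Big(\phi(0)+O\big(\Delta+k^{-1/2}+\eps\big)\Big)=\frac{\phi(0)}{\sqrt k}+O(\eps).\qedhere
\]
\end{proof}

\begin{theorem}\label{Edgeworth}
Consider a hierarchical Pitman-Yor process on a finite tree with positive discounts. Let $a=\theta_o/\alpha_o$ and $T_N=(\KN-\Lambda_o)/\sqrt{\KN}$. There is a constant $C$ such that, for all sample sizes $N_i\ge1$, almost surely,
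\begin{equation}\label{edge}
\sup_{x\in\R}\left|P(T_N\le x\mid\Fc)-\Phi\Big(\frac{x}{\sqrt{1-\Delta_o}}\Big)-\frac{h_a(x)}{\sqrt{\KN}}\right|\le C\left(\frac1{\KN}+\frac{\sqrt{\KN}}{n_o}\right).
\end{equation}
In particular $T_N\xrightarrow{D}Z$ as $N\to\infty$, however the observations are divided among the leaves.

In the two-level model, \eqref{edge} also holds with right side $C(1/\KN+d\sqrt{\KN}/\xi)$, where $C$ does not depend on $d$.
\end{theorem}

\begin{proof}
Since $\Delta_o\le\alpha_o^2k_o/n_o$, Lemma \ref{Inversion} applies to \eqref{prop-b} at the root and gives \eqref{edge}. As $N\to\infty$, following the path from a leaf with the largest sample shows that $n_o\to\infty$ in probability. Then $\KN\to\infty$ and $\Delta_o\le\KN/n_o\to0$ in probability, which gives the limit theorem.

For the last claim, note that the children enter the proof of \eqref{prop-b} at the root only through the bound on $\chi$ in \eqref{input}. The constants at the leaves do not depend on $d$. By \eqref{prop-a} and \eqref{prop-c}, each of the two sums in \eqref{sums} has variance at most $C$ and mean at most $Cd/\sqrt\xi$ in modulus. As $d\le\xi$, this gives $\E(\bar U^2+\bar V_-^2)\le Cd$. With \eqref{loglin} and \eqref{chisum}, we obtain $\chi(\bar V,\Nc(0,1-\delta_o))\le Cd/\sqrt\xi$. The rest of the argument is unchanged.
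\end{proof}

\section{Exact Berry-Esseen Rates}\label{Sec:BE}

Averaging \eqref{edge} brings in negative moments of $\KN$, and these depend on the lower tail of its limit. We say that a positive random variable $D$ has {\em type} $(\rho,m)$, where $\rho>0$ and $m\ge0$ is an integer, if
\[
P(D\le t)\asymp t^\rho\log^m(e/t),\qquad 0<t\le1.
\]
For such $D$ and $p>0$, the identity $\E(1+MD)^{-p}=p\int_0^\infty(1+x)^{-p-1}P(D\le x/M)\,dx$ shows that, as $M\to\infty$,
\begin{equation}\label{negmom}
\E(1+MD)^{-p}\asymp\begin{cases}M^{-p}&\text{if }p<\rho,\\ M^{-\rho}(\log M)^{m+1}&\text{if }p=\rho,\\ M^{-\rho}(\log M)^m&\text{if }p>\rho.\end{cases}
\end{equation}
The rates will be expressed through
\begin{equation}\label{rate}
r_{\rho,m,a}(M)=\begin{cases}M^{-1/2}&\text{if }\rho>1/2,\\ M^{-1/2}(\log M)^{m+1}&\text{if }\rho=1/2\text{ and }a\ne1/3,\\ M^{-\rho}(\log M)^m&\text{otherwise}.\end{cases}
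\end{equation}

\begin{theorem}\label{General}
Let $a\in\R$, let $D$ have type $(\rho,m)$, and let $M=M_N\to\infty$ and $b_N\ge0$ be deterministic. For each $N$, let $\Lambda>0$ be a random variable, and let $K,\Delta,\eps$ be measurable with respect to a $\sigma$-field $\Gc$. Assume that $K$ is a positive integer, $0\le\Delta\le\Delta_*<1$ and $\eps\ge1/K+\Delta/\sqrt K$. Assume also the following, with all constants independent of $N$.
\begin{enumerate}
\item {\rm(Expansion)} Conditionally on $\Gc$, the bound \eqref{E} holds with $k=K$.
\item {\rm(Conditional moments)} We have
\[
\big|\E[\log(\Lambda/K)\mid\Gc]\big|+\E[\log^2(\Lambda/K)\mid\Gc]\le C\eps,
\]
and $\E[K/\Lambda\mid\Gc]\le1+C\eps$ on $\{K\ge k_*\}$, for some integer $k_*\ge2$.
\item {\rm(Scales)} $\Lambda\asymp MD$, $\ \Delta\asymp b_NK/M$, and $\E K\le CM$.
\item {\rm(Negative moments)} $\E K^{-1/2}\asymp\E(1+MD)^{-1/2}$, and $\E\eps\le C\,\E(1+MD)^{-p}$ for some $p>1/2$.
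\end{enumerate}
Then
\[
\sup_{y\in\R}\big|P(K-\Lambda\le y)-P(\sqrt\Lambda\,Z\le y)\big|\asymp r_{\rho,m,a}(M)+b_N.
\]
\end{theorem}

\begin{proof}
Let $G(y)$ be the difference of the two probabilities, let $\|G\|=\sup_y|G(y)|$, and let $r=r_{\rho,m,a}(M)$. Call the first two cases of \eqref{rate} {\em regular}. By condition (4) and \eqref{negmom},
\begin{equation}\label{epsbound}
\E\eps\le Cr\ \text{ always},\qquad \E\eps=o(r)\ \text{ in the regular cases}.
\end{equation}
In particular $\Lambda/K\to1$ in probability, by condition (2). Condition (3) then gives
\begin{equation}\label{tight}
P(cM\le K\le CM)\ge1/2.
\end{equation}

{\em Step 1: decomposition.} The first two derivatives of $t\mapsto\Phi(xe^{-t/2})$ are bounded uniformly in $t$ and $x$. Taylor's formula in $t=\log(\Lambda/K)$ and condition (2) show that
\[
P(\sqrt\Lambda\,Z\le y\mid\Gc)=\Phi(y/\sqrt K)+O(\eps).
\]
Together with Lemma \ref{Inversion}, this gives, uniformly in $y$,
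\begin{equation}\label{decomp}
G(y)=G_1(y)+G_2(y)+O(\E\eps),
\end{equation}
where
\[
G_1(y)=\E\left[\frac1{\sqrt K}h_a\Big(\frac y{\sqrt K}\Big)\right],\qquad G_2(y)=\E\left[\Phi\Big(\frac{y}{\sqrt{K(1-\Delta)}}\Big)-\Phi\Big(\frac y{\sqrt K}\Big)\right].
\]
The function $G_1$ is even and $G_2$ is odd. Taking even and odd parts in \eqref{decomp}, we get
\begin{equation}\label{parity}
\|G\|\ge\max\{\|G_1\|,\|G_2\|\}-C\,\E\eps.
\end{equation}

{\em Step 2: the upper bound.} We have $\|G_2\|\le C\,\E\Delta\le Cb_N$ and $\|G_1\|\le C\,\E K^{-1/2}$. By \eqref{negmom}, $\E K^{-1/2}\asymp r$ unless $\rho=1/2$ and $a=1/3$.

In that remaining case, $0\le h_a(x)\le C\min\{x^2,x^{-2}\}$. By conditions (2) and (3) and by \eqref{epsbound}, for all $x\ge1$,
\[
P(K\le x)\le P(\Lambda\le ex)+P(|\log(\Lambda/K)|>1)\le C\sqrt x\,r.
\]
Splitting according to $2^j\le K<2^{j+1}$, we find
\[
0\le G_1(y)\le Cr\sum_{j\ge0}\min\{y^22^{-j},\,2^jy^{-2}\}\le Cr.
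\]
So $\|G\|\le C(r+b_N)$ in all cases.

{\em Step 3: $\|G\|\ge cr$ in the regular cases.} If $a\ne1/3$, then
\[
|G_1(0)|=|a-\tfrac13|\,\phi(0)\,\E K^{-1/2}\asymp r.
\]
If $a=1/3$, then $\rho>1/2$ and $h_a(x)=x^2\phi(x)/3\ge0$. In this case \eqref{tight} gives $G_1(\sqrt M)\ge cM^{-1/2}=cr$. Now apply \eqref{parity} and \eqref{epsbound}.

{\em Step 4: $\|G\|\ge cr$ in the other cases.} Here $\rho\le1/2$ and $r=M^{-\rho}(\log M)^m$. We show that $K-\Lambda$ has excess mass just below an integer. Let $0<t\le1/2$; the constants in this step do not depend on $t$. By condition (3), $P(\Lambda\le t)\ge ct^\rho r$. By condition (2) and Markov's inequality,
\[
P(\Lambda\le t,\,K\ge k_*)\le t\,\E\big[K^{-1}(1+C\eps)\big]\le Ct\,\E\eps\le Ctr.
\]
Hence there is an integer $1\le j<k_*$ with
\begin{equation}\label{mass}
P(K=j,\,\Lambda\le t)\ge(ct^\rho-Ct)r.
\end{equation}
Let $I=[j-t,j)\subset[1/2,k_*]$. We claim that
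\begin{equation}\label{excess}
P(K-\Lambda\in I\mid\Gc)-P(\sqrt\Lambda\,Z\in I\mid\Gc)\ge P(K=j,\,\Lambda\le t\mid\Gc)-Ct\eps.
\end{equation}
Consider first $\{K<2k_*\}$, where $\eps\ge1/(2k_*)$. The event $\{K=j,\Lambda\le t\}$ implies $K-\Lambda\in I$, and every centered normal density is at most $1$ on $[1/2,\infty)$. This gives \eqref{excess}.

On $\{K\ge2k_*\}$ we have $K\ne j$. By Lemma \ref{Inversion}, the conditional density of $K-\Lambda$ on $I$ is at least $\phi(0)K^{-1/2}-C\eps$. By condition (2) and Jensen's inequality, that of $\sqrt\Lambda Z$ is at most
\[
\phi(0)\,\E[\Lambda^{-1/2}\mid\Gc]\le\phi(0)K^{-1/2}+C\eps.
\]
So \eqref{excess} holds there too. Taking expectations and using \eqref{mass}, we get $2\|G\|\ge(ct^\rho-Ct)r$. Since $\rho<1$, a small fixed $t$ gives $\|G\|\ge cr$.

{\em Step 5: $\|G\|\ge cb_N$.} The integrand of $G_2(\sqrt M)$ is nonnegative, and on the event in \eqref{tight} it is at least $c\Delta\ge cb_N$. By \eqref{parity}, \eqref{epsbound} and Steps 3 and 4,
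\[
cb_N\le\|G\|+Cr\le C\|G\|.\qedhere
\]
\end{proof}

To apply the theorem on a tree we need the type of $\Lambda_o$. At a leaf, set $(\rho_v,m_v)=(1+a_v,0)$. At any other vertex, put $\rho'=\alpha_v^{-1}\sum_{u\prec v}\rho_u$ and $m'=\sum_{u\prec v}m_u$, and set
\begin{equation}\label{types}
(\rho_v,m_v)=\begin{cases}(1+a_v,\,0)&\text{if }1+a_v<\rho',\\ (\rho',\,m'+1)&\text{if }1+a_v=\rho',\\ (\rho',\,m')&\text{if }1+a_v>\rho'.\end{cases}
\end{equation}

\begin{lemma}\label{Type}
Let $D_v$ be defined as $\Lambda_v$ in \eqref{recursion}, with each $N_i$ replaced by a fixed number $w_i>0$. Then $D_v$ has type $(\rho_v,m_v)$.
\end{lemma}

\begin{proof}
The density of $S_v$ is of order $s^{a_v}$ on $(0,1]$, which settles the leaves. Let $v$ have $d_v$ children. By independence, $P(\sum_{u\prec v}D_u\le t)$ lies between $\prod_uP(D_u\le t/d_v)$ and $\prod_uP(D_u\le t)$. So by induction, $W=(\sum_uD_u)^{\alpha_v}$ has type $(\rho',m')$.

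Split $P(S_vW\le t)$ according to the value of $S_v$. The part with $S_v>1$ is at most $P(W\le t)\le Ct^{\rho'}\log^{m'}(e/t)$. The part with $S_v\le1$ is of order
\[
t^{1+a_v}+\int_t^1s^{a_v}\Big(\frac ts\Big)^{\rho'}\log^{m'}\Big(\frac{es}t\Big)\,ds=t^{1+a_v}\left(1+\int_1^{1/t}x^{a_v-\rho'}\log^{m'}(ex)\,dx\right).
\]
The three cases of \eqref{types} correspond to $a_v-\rho'<-1$, $a_v-\rho'=-1$ and $a_v-\rho'>-1$.
\end{proof}

The hypothesis of the next theorem holds, for example, when all leaves have the same depth and the discount depends only on the level.

\begin{theorem}\label{TreeBE}
Consider a hierarchical Pitman-Yor process on a finite tree with positive discounts. Suppose that the product of the discounts on the path from the root to a leaf, endpoints included, has the same value $\sigma$ for all leaves. Let $N_i/N\to w_i>0$ for every leaf $i$. Then
\[
\Ec_N^*:=\sup_{y\in\R}\big|P(\KN-\Lambda_o\le y)-P(\sqrt{\Lambda_o}\,Z\le y)\big|\asymp r_{\rho_o,m_o,a_o}(N^\sigma)+N^{\sigma-1}.
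\]
Moreover, if $\Ec_N$ is defined by \eqref{EN} with $M=N^\sigma$ and $D=D_o$, then
\begin{equation}\label{recenter}
|\Ec_N-\Ec_N^*|\le CN^{\sigma/2}e_N.
\end{equation}
In particular $\Ec_N\asymp\Ec_N^*$ when $N_i=w_iN+O(1)$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{General} with $\Gc=\Fc$, $b_N=N^{\sigma-1}$, and with $K,\Lambda,\Delta,\eps$ taken at the root. Write $U=U_o$ and $V=V_o$. Condition (1) is \eqref{prop-b}.

{\em Condition (2).} We have $\log(\Lambda/K)=V/\sqrt K$. By Lemma \ref{Propagation}, $|\E[V\mid\Fc]|\le C/\sqrt K$ and $\E[V^2\mid\Fc]\le C$. If $\sqrt K\ge2/s_0$, then \eqref{prop-a} also gives
\begin{equation}\label{inverse}
\E[K/\Lambda\mid\Fc]\le1-\frac{\E[V\mid\Fc]}{\sqrt K}+\frac{\E[V^2e^{s_0V_-/2}\mid\Fc]}{2K}\le1+\frac CK.
\end{equation}

{\em Condition (3).} As a function of $(N_i)$, the variable $\Lambda$ is increasing and homogeneous of degree $\sigma$. Hence
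\begin{equation}\label{homog}
\big|\log\big(\Lambda/(N^\sigma D)\big)\big|\le Ce_N.
\end{equation}
The recursion \eqref{recursion} can be written as $\Delta_v/k_v=\alpha_v^2\sum_{u\prec v}\pi_u^2\,\Delta_u/k_u$, with $\Delta_i/k_i=\alpha_i^2/N_i$ at the leaves. Therefore
\[
\Delta=\sigma^2K\sum_i\frac{\varpi_i^2}{N_i},
\]
where $\varpi_i$ is the product of the $\pi_u$ on the path to the leaf $i$. Since $\sum_i\varpi_i=1$, we get $\Delta\asymp K/N=b_NK/M$. The index $n_v$ is independent of the chain $K^v$, so $\E[k_v\mid n_v]\le Cn_v^{\alpha_v}$. Jensen's inequality and induction give $\E K\le CN^\sigma$.

{\em Condition (4).} From $\E[U^2\mid\Fc]\le C$ we get $\E[\Lambda\mid\Fc]\le CK$ and $P(\Lambda\le K/2\mid\Fc)\le C/K$. It follows that
\begin{equation}\label{compare}
\E[(1+\Lambda)^{-p}\mid\Fc]\asymp K^{-p},\qquad 0<p\le1,
\end{equation}
the lower bound by Jensen's inequality. Thus $\E K^{-p}\asymp\E(1+MD)^{-p}$ for these $p$. Now take $p=\min\{1,1/(2\alpha_o)\}>1/2$. By Jensen's inequality,
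\[
\E[K^{-p}\mid n_o]\ge cn_o^{-\alpha_op}\ge cn_o^{-1/2}.
\]
As $\eps\le K^{-1}+n_o^{-1/2}$, this gives $\E\eps\le C\,\E K^{-p}$. Theorem \ref{General} and Lemma \ref{Type} now yield the order of $\Ec_N^*$.

To prove \eqref{recenter}, let $V'=\sqrt K\log(N^\sigma D/K)$. By \eqref{homog}, $|V-V'|\le C\sqrt Ke_N$. The events $\{K-\Lambda\le y\}$ and $\{K-N^\sigma D\le y\}$ are of the form $\{V\ge t\}$ and $\{V'\ge t\}$, with the same $\Fc$-measurable $t\in[-\infty,\infty)$. By \eqref{prop-b}, the conditional density of $V$ is at most $C$. So the two probabilities differ by at most $Ce_N\E\sqrt K\le CN^{\sigma/2}e_N$. Also $|\Phi(y/\sqrt\Lambda)-\Phi(y/\sqrt{N^\sigma D})|\le Ce_N$ by \eqref{homog}. This proves \eqref{recenter}. If $e_N=O(1/N)$, its right side is $o(N^{\sigma-1})$.
\end{proof}

\section{The Two-Level Model}\label{Sec:TwoLevel}

We return to the model \eqref{model} and the four cases \eqref{cases}. In Case (3) the groups have no diversities, so the cancellation \eqref{cancel} must come from the randomness of $\xi$ itself. The following lemma will show that $\KN$ carries little information about $\xi$.

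\begin{lemma}\label{Smooth}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $p_n(k)=P(K_n(\alpha,\theta)=k)$. For all $n,n'\ge1$,
\[
\sum_k|p_n(k)-p_{n'}(k)|\le C\,|\log(n/n')|.
\]
\end{lemma}

\begin{proof}
For a finitely supported $f$ on the positive integers, with $f(0)=0$, let
\[
(Af)(k)=(\theta+\alpha(k-1))f(k-1)-(\theta+\alpha k)f(k).
\]
By \eqref{chain}, $p_{n+1}=P_np_n$ with $P_n=\mathrm{Id}+A/(n+\theta)$. Since $A$ commutes with $P_n$, we also have $Ap_{n+1}=P_nAp_n$. The function $Ap_n$ is supported in $\{1,\ldots,n+1\}$. If $n\ge\alpha/(1-\alpha)$, then $0\le(\theta+\alpha k)/(n+\theta)\le1$ on this set, so $P_n$ does not increase the $\ell^1$ norm of $Ap_n$. Hence $\sup_n\|Ap_n\|_1<\infty$ and $\|p_{n+1}-p_n\|_1\le C/n$. Summing over $n$ proves the lemma.
\end{proof}

\begin{theorem}\label{TwoLevelBE}
Consider the model \eqref{model} with $N_i/N\to w_i>0$ for all $i$, and let $\Ec_N$ be as in \eqref{EN}.
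\begin{enumerate}
\item If $\alpha=\beta=0$, then $\Ec_N\asymp(\log\log N)^{-1/2}$.
\item If $\alpha=0$ and $\beta\in(0,1)$, then $\Ec_N\asymp(\log N)^{-1/2}$.
\item If $\alpha\in(0,1)$ and $\beta=0$, then
\[
\Ec_N\asymp\begin{cases}(\log N)^{-\alpha/2}&\text{if }\theta_0>-\alpha/2,\\ (\log N)^{-\alpha/2}\log\log N&\text{if }\theta_0=-\alpha/2,\\ (\log N)^{-(\alpha+\theta_0)}&\text{if }\theta_0<-\alpha/2.\end{cases}
\]
\item Let $\alpha,\beta\in(0,1)$ and $\kappa=\min\{\beta(\alpha+\theta_0),\,d(\beta+\theta)\}$. Put $m=1$ if the two terms of this minimum are equal, and $m=0$ otherwise. If $N_i=w_iN+O(1)$, then
\[
\Ec_N\asymp N^{\alpha\beta-1}+\begin{cases}N^{-\alpha\beta/2}&\text{if }\kappa>\alpha\beta/2,\\ N^{-\alpha\beta/2}(\log N)^{m+1}&\text{if }\kappa=\alpha\beta/2\text{ and }\theta_0\ne\alpha/3,\\ N^{-\kappa}(\log N)^m&\text{otherwise}.\end{cases}
\]
For general $N_i$, the upper bound holds after adding $N^{\alpha\beta/2}e_N$ to the right side.
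\end{enumerate}
\end{theorem}

\begin{proof}
{\em Case (4).} This is Theorem \ref{TreeBE} with $\sigma=\alpha\beta$. Indeed, \eqref{types} gives $\sigma\rho_o=\kappa$ and $m_o=m$.

Before the other cases, we record some estimates for $\beta=0$. Put
\[
\mu=\theta d\log N,\qquad \zeta=\sqrt\mu\log(\xi/\mu),\qquad \zeta'=(\xi-\mu)/\sqrt\mu.
\]
The index $\xi\ge1$ is a sum of independent Bernoulli variables with mean and variance $\mu+O(1)$. Chernoff's inequality gives $P(\xi<\mu/2)\le Ce^{-c\mu}$, and $|\zeta|\le2|\zeta'|$ on $\{\xi\ge\mu/2\}$. These facts, together with \eqref{loglin} and Proposition \ref{Bernoulli}, give
\begin{equation}\label{xi}
\E\zeta^2+\E\zeta'^2\le C,\qquad \E\xi^{-1/2}\le C\mu^{-1/2},\qquad W_1(\zeta,Z)\le C\mu^{-1/2}.
\end{equation}

{\em Cases (1) and (2).} We first check that $\E|\log\xi-M|\le C$. In Case (1) this follows from \eqref{xi}. In Case (2), $\log\xi$ is within $\log d$ of $\max_i\log k_i$, and
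\[
\log k_i=\beta\log N_i+\log S_i-V_i/\sqrt{k_i}.
\]
Here $\E|\log S_i|<\infty$ by Proposition \ref{Diversity}, and $\E|V_i|\le C$ by Lemma \ref{Propagation} for a tree with one vertex.

Given $\xi=n$, the variable $\KN$ is a Bernoulli sum with mean and variance $\theta_0\log n+O(1)$. Its Kolmogorov distance to $\Nc(\theta_0M,\theta_0M)$ is at most $C(1+|\log n-M|)/\sqrt M$. For $|\log n-M|\le M/2$ this follows from Proposition \ref{Bernoulli} and a comparison of two normal laws, and otherwise it is trivial. Averaging over $\xi$ gives $\Ec_N\le C/\sqrt M$.

For the lower bound, let $j=\lfloor\theta_0M\rfloor$. The interval $(j,j+1)$ has mass at least $c/\sqrt M$ under $\Nc(\theta_0M,\theta_0M)$, and mass zero under the law of $\KN$.

{\em Case (3).} We apply Theorem \ref{General} with $K=\KN$, $\Gc=\sigma(K)$, $\Lambda=S_0\mu^\alpha=MD$, $a=\theta_0/\alpha$ and $\Delta=b_N=0$. The variable $D$ has type $(1+a,0)$, so \eqref{rate} is the asserted rate.

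Let $p_n$ be the law of $K_n(\alpha,\theta_0)$, and let $\omega$ be the $W_1$ distance between $Z$ and the conditional law of $\zeta$ given $K$. We use the bound $W_1(P,P')\le\int|x|\,|P-P'|(dx)$ to compare this conditional law with the law of $\zeta$. If $\tilde\zeta$ is an independent copy of $\zeta$, then Lemma \ref{Smooth} and \eqref{xi} give
\[
\E\omega\le W_1(\zeta,Z)+\E\Big[|\zeta|\sum_k|p_\xi(k)-P(K=k)|\Big]\le\frac{C}{\sqrt\mu}\Big(1+\E\big[|\zeta|\,|\zeta-\tilde\zeta|\big]\Big)\le\frac C{\sqrt\mu}.
\]
Define
\[
\eps=\frac1K+\omega+\E\left[\frac1{\sqrt\xi}+\frac{1+\zeta^2+\zeta'^2}{\sqrt\mu}\,\middle|\,K\right].
\]
Then $\E\eps\le\E K^{-1}+C\mu^{-1/2}$.

Let $X=\sqrt K\log(S_0\xi^\alpha/K)$, so that
\[
V:=\sqrt K\log(\Lambda/K)=X-\alpha\sqrt{K/\mu}\,\zeta.
\]
Put $t=\min\{K/\mu,1\}$. Since $K\le\xi$ and $x\mapsto\min\{e^x,1\}$ is $1$-Lipschitz,
\[
|K/\xi-t|\le|\zeta|/\sqrt\mu,\qquad \big|\sqrt{K/\mu}-\sqrt t\big|\le|\zeta'|/\sqrt\mu.
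\]
Lemma \ref{OneLevel} therefore gives
\begin{align*}
\E[e^{\ii sV}\mid K,\xi]&=e^{-(1-\alpha^2t)s^2/2}\Big(1+\frac{q_a(s)}{\sqrt K}\Big)e^{-\ii s\alpha\sqrt t\,\zeta}\\
&\qquad+O\left(\Big(\frac1K+\frac1{\sqrt\xi}+\frac{|\zeta|+|\zeta\zeta'|}{\sqrt\mu}\Big)\frac{|s|}{(1+|s|)^3}\right).
\end{align*}
We have $\E[e^{-\ii s\alpha\sqrt t\zeta}\mid K]=e^{-\alpha^2ts^2/2}+O(\omega|s|)$. So averaging given $K$ yields \eqref{E} with $\Delta=0$, which is condition (1).

Given $\xi$, the estimates for a tree with one vertex and sample size $\xi$ apply to $X$. Thus $|\E[X\mid K,\xi]|\le C/\sqrt K$ and $\E[X^2\mid K,\xi]\le C$. By \eqref{inverse}, $\E[e^{-X/\sqrt K}\mid K,\xi]\le1+C/K$ once $K$ exceeds a constant. Condition (2) now follows from
\[
\log\frac\Lambda K=\frac X{\sqrt K}-\frac{\alpha\zeta}{\sqrt\mu},\qquad \frac K\Lambda\le e^{-X/\sqrt K}\Big(1+\frac{|\zeta'|}{\sqrt\mu}\Big).
\]
Condition (3) holds because $\E K\le C\,\E\xi^\alpha\le CM$.

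Finally, for $0<p\le1$, the estimate \eqref{compare} for one vertex gives
\[
\E K^{-p}\asymp\E(1+S_0\xi^\alpha)^{-p}\asymp\E(1+MD)^{-p}.
\]
The second relation holds because $P(\xi\notin[\mu/2,2\mu])\le C/\mu$, while $\E(1+MD)^{-p}\ge c\mu^{-\alpha p}$. For $p=\min\{1,1/(2\alpha)\}$, the same lower bound shows that $\mu^{-1/2}\le C\,\E(1+MD)^{-p}$. This proves condition (4).
\end{proof}

The last result identifies the weakest hypothesis on the group sizes in Case (4).

\begin{proposition}\label{Sharp}
Let $\alpha,\beta\in(0,1)$ and $N_i/N\to w_i>0$ for all $i$. Then $\Ec_N\to0$ if and only if $N^{\alpha\beta/2}e_N\to0$.
\end{proposition}

\begin{proof}
Sufficiency is part of Theorem \ref{TwoLevelBE}. Suppose that the condition fails. Pass to a subsequence along which $\sqrt Me_N\to L\in(0,\infty]$ and $(N_i/N-w_i)/e_N\to x_i$, where $\max_i|x_i|=1$. Almost surely,
\[
\frac{\Lambda_o/M-D}{e_N}\longrightarrow H:=\alpha\beta S_0\eta^{\alpha-1}\sum_{i=1}^dx_iw_i^{\beta-1}S_i.
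\]
The $S_i$ are independent and have densities, so $H\ne0$ almost surely. Write
\[
\sqrt M\Big(\frac{\KN}M-D\Big)=\sqrt{\frac{\KN}M}\,T_N+\sqrt Me_N\,\frac{\Lambda_o/M-D}{e_N}.
\]
Each $S_v$ is the almost sure limit of the $\Fc$-measurable variable $k_v/n_v^{\alpha_v}$, and so $\KN/M\to D$. By Theorem \ref{Edgeworth}, $(T_N,S_0,\ldots,S_d)$ therefore converges in distribution to $(Z,S_0,\ldots,S_d)$.

If $L=\infty$, the left side of the last display is not tight. If $L<\infty$, it converges in distribution to $\sqrt DZ+LH$. The second moment of this limit is $\E D+L^2\E H^2$, which exceeds the finite second moment $\E D$ of $\sqrt DZ$. In both cases $\Ec_N$ does not tend to zero.
\end{proof}

\section{Discussion and Final Remarks}\label{Sec:Final}

\subsection{Interpretation of the Exponents}

When $d=1$ and $\theta=\beta\theta_0$, Pitman's coagulation identity \cite{Pit99} shows that the observed partition follows the Ewens-Pitman model with parameters $(\alpha\beta,\theta)$. In this case \eqref{gamma} reduces to $\min\{\alpha\beta/2,\,1-\alpha\beta,\,\alpha\beta+\theta\}$, in agreement with Theorem \ref{TreeBE} for a single vertex. The cancellation \eqref{cancel} shows that the first two exponents depend only on the product of the discounts even when no such identity is available.

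The exponent $d(\beta+\theta)$ is the cost of seating each group at one table. Indeed, \eqref{chain} gives $P(K_n(\beta,\theta)=1)\asymp n^{-(\beta+\theta)}$, and hence $P(\KN=1)\ge cN^{-d(\beta+\theta)}$. This bound also holds for $\alpha=0$, where it affects the large deviations at speed $\log N$. The rate function in \cite[Theorem 5.3(2)]{FFP} is continuous on $[0,\infty)$ and equals $\beta\theta_0$ at zero, so it needs to be modified near zero when $\beta\theta_0>d(\beta+\theta)$.

\subsection{Further Questions}

We have treated levels with zero discount only in the two-level model. For trees whose branches have different products of discounts, Theorem \ref{Edgeworth} still applies, but we have not determined the exact unconditional rate. The same is true when the number of groups grows with $N$. Berry-Esseen bounds for the frequency counts seem to need a further idea, since the law \eqref{Mellin} involves the sample only through its size and its number of clusters.

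\end{document}
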